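# Additive complexity of tensor methods inside a mixed oracle for min-min problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function $F(x,y)$ that has a Lipschitz gradient in $x$ and a Lipschitz $p$-th derivative in $y$. Let $\kappa$ and $\Lambda$ be the corresponding condition numbers of the two blocks. Ostroukhov's mixed-oracle method needs $\tilde O(\sqrt\kappa\,\Lambda^{1/(p+1)})$ tensor steps.

We replace this product by a sum. Our deterministic method makes $O(\sqrt\kappa\log\frac1\varepsilon)$ oracle calls in $x$ and $O(\sqrt\kappa\log\frac1\varepsilon+\Lambda^{2/(3p+1)})$ calls in $y$. For small $\varepsilon$ we prove matching lower bounds for both counts. The number of calls that require more than a gradient is bounded independently of $\varepsilon$ and of the smoothness constant in $x$.

Both blocks may be constrained. For $p=3$, Hessians can replace third derivatives.

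**Keywords:** min-min problems, tensor methods, mixed oracle, complexity separation, lower bounds.

## Introduction

In the min-min problem
$$\min_{x\in Q_x}\ \min_{y\in Q_y}F(x,y),\qquad Q_x\subseteq\mathbb R^m,\quad Q_y\subseteq\mathbb R^n,\tag{1}$$
different information may be available for the two blocks. We consider the case where only gradients are affordable in $x$, while derivatives up to order $p\ge2$ are available in $y$. Let $L$ and $L_p$ be the respective Lipschitz constants, $\mu_x,\mu_y$ the strong convexity constants, and $R_x,R_y$ bounds on the initial distances to the solution. Put
$$\kappa=\frac L{\mu_x},\qquad \Lambda=\frac{L_pR_y^{p-1}}{\mu_y},\qquad \nu=\frac2{3p+1},\qquad \Delta=\mu_xR_x^2+\mu_yR_y^2 .$$

Mixed oracles for (1) were studied by Gladin et al. [2, 3]. Ostroukhov [1] brought tensor methods into this framework. He solves the inner problem again at every step of an outer fast gradient method, so the two complexities multiply. Kovalev, Gasnikov and Malinovsky [4] later removed the product for first-order oracles. Their method needs $\nabla_yF$ to be Lipschitz with some constant $L_y$, and it does not benefit from higher smoothness.

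For a single block, tensor steps are convex problems [5], and the optimal exponent is $\nu$ [6, 7, 8]. For $p=3$ it can be attained with Hessians; see Nesterov's superfast method [9] and the sharp bounds of Dorn [10]. Tensor sliding [11] separates the complexities of two summands, but $F$ need not be a sum. Lazy methods [12, 13] reuse a Hessian that is Lipschitz in all variables, whereas nothing is assumed here about the dependence of $\nabla^2_{yy}F$ on $x$.

The table compares the numbers of evaluations, with $\ell=\log(\Delta/\varepsilon)$.

| | $\nabla_xF$ | $\nabla_yF$ | higher derivatives in $y$ |
|---|---|---|---|
| [1] | $\tilde O(\sqrt\kappa)$ | $\tilde O(\sqrt\kappa\,\Lambda^{1/(p+1)})$ | $\tilde O(\sqrt\kappa\,\Lambda^{1/(p+1)})$ |
| [4] | $O(\sqrt\kappa\,\ell)$ | $O\big((\sqrt\kappa+\sqrt{L_y/\mu_y})\,\ell\big)$ | none |
| Theorem 2 | $O(\sqrt\kappa\,\ell)$ | $O(\sqrt\kappa\,\ell+\Lambda^\nu)$ | $O\big(1+\Lambda^\nu+\log\frac{\Delta}{\mu_yR_y^2}\big)$ |

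Two ingredients give the improvement. A level method reduces (1) to subproblems in which one of the blocks is easy. Then Proposition 9 shows that convexity and separate smoothness already force $\nabla^2_{yy}F$ to be stable in $x$, in a relative sense. One tensor can therefore serve for many outer steps.

We first fix notation and describe the auxiliary algorithms. We then prove the upper and lower bounds, and compare them with [1] and [4] in Remarks 1–3.

## Notation and definitions

Norms are Euclidean, $B(z,r)$ is a closed ball, and $z=(x,y)$. The constants $c,c_1,\gamma_0$ and those hidden in $O(\cdot)$ depend only on $p$. A function is *$B$-smooth* if its gradient is $B$-Lipschitz.

If $\nabla^p\phi$ is $L_p$-Lipschitz and $\Omega$ is the Taylor polynomial of $\phi$ of degree $p$ at $y_0$, then
$$\|\nabla^i\phi(y)-\nabla^i\Omega(y)\|\le\frac{L_p\|y-y_0\|^{p+1-i}}{(p+1-i)!},\qquad i=0,1,2.\tag{2}$$

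**Definition 1.** At a given point, an *$x$-call* returns $F$ and $\nabla_xF$, and a *$y$-call* returns $F$ and $\nabla_yF$. A *tensor call* returns $F,\nabla_yF,\dots,\nabla_y^pF$. A *Hessian call* returns $F,\nabla_yF,\nabla^2_{yy}F$.

We count only oracle calls. Auxiliary problems with explicitly known data are solved exactly, and the problem parameters are known.

**Definition 2.** An *$(a,b)$-box* is a product $X\times Y$ of nonempty compact convex sets with $\operatorname{diam}X\le a$ and $\operatorname{diam}Y\le b$.

**Definition 3.** Let $\Phi$ be convex and differentiable, and let $C$ be compact and convex.

- A point $z\in C$ is *$\delta$-stationary on $C$* if $\langle\nabla\Phi(z),z-z'\rangle\le\delta$ for all $z'\in C$.
- A *$\delta$-certificate on $C$* is a pair $(z,l)$, where $z\in C$, $l$ is an affine function with $l\le\Phi$ everywhere, and $\Phi(z)-\min_Cl\le\delta$.

A $\delta$-stationary point and the linearization at that point form a $\delta$-certificate. The point of a $\delta$-certificate is $\delta$-optimal on $C$.

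**Proposition 1** (Glaeser's inequality [14]). *Let $f\ge0$ be differentiable on a Euclidean space, with $f(z')\le f(z)+\langle\nabla f(z),z'-z\rangle+\frac B2\|z'-z\|^2$ for all $z,z'$. Then $\|\nabla f\|^2\le2Bf$, and $\sqrt f$ is $\sqrt{B/2}$-Lipschitz.*

*Proof.* Taking $z'=z-\nabla f(z)/B$ gives the first claim. Hence $\|\nabla\sqrt{f+t}\|\le\sqrt{B/2}$ for $t>0$. Let $t\to0$. ∎

## Algorithms used

### Local tensor step

In this subsection and the next, $\phi$ is convex on $\mathbb R^n$ with $L_p$-Lipschitz $p$-th derivative, and $Y$ is a compact convex set of diameter at most $b$. Since $p\ge2$, adding a known convex quadratic to $\phi$ preserves these properties.

**Proposition 2** (local step). *Let $\theta\ge10L_pb^{p+1}$.*

1. *One tensor call gives a $\theta$-stationary point of $\phi$ on $Y$.*
2. *If $p=3$ and $\phi$ is $B$-smooth, then two Hessians and $O(\log\log(16+Bb^2/\theta))$ gradients also give such a point.*

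Part 2 rests on Nesterov's bound for the third derivative [9]. A similar doubly logarithmic initialization appears in [10].

*Proof.* 1. Take $y_0\in Y$ and minimize over $Y$ the model $\Omega(y)+\frac{pL_p}{(p+1)!}\|y-y_0\|^{p+1}$, which is convex [5]. By (2), its gradient differs from $\nabla\phi$ on $Y$ by at most $\frac{p+1}{p!}L_pb^p$. The optimality condition gives the claim.

2. Rescale so that $b=1$ and $\theta=10$; then $L_3\le1$. Write $\|u\|_y^2=\nabla^2\phi(y)[u]^2$. For $\|u\|\le1$ this is a nonnegative $1$-smooth function of $y$. Proposition 1 gives
$$\|\nabla^3\phi(y)[u]^2\|\le\sqrt2\|u\|_y,\qquad\big|\|u\|_y-\|u\|_{y'}\big|\le\|y-y'\|.\tag{3}$$
Hence, for $y,y+u,y'\in Y$,
$$\Big|\phi(y+u)-\phi(y)-\langle\nabla\phi(y),u\rangle-\tfrac12\|u\|_{y'}^2\Big|\le\|u\|_{y'}+\tfrac12.\tag{4}$$

Starting from $y_0\in Y$, let $y_{i+1}$ minimize $\langle\nabla\phi(y_i),y\rangle+\frac12\|y-y_i\|_{y_0}^2$ on $Y$. Let $\hat y$ minimize $\phi$ on $Y$, and put $t_i=\|y_i-\hat y\|_{y_0}$. Apply (4) to the displacements $y_{i+1}-y_i$ and $\hat y-y_i$, and use the optimality of $y_{i+1}$:
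$$\phi(y_{i+1})-\phi(\hat y)+\tfrac12t_{i+1}^2\le2t_i+t_{i+1}+1 .$$
Thus $t_{i+1}\le4\sqrt{\max\{t_i,1\}}$, while $t_0\le\sqrt B$. After $O(\log\log(16+B))$ steps we have $t_i\le20$, and then $y=y_{i+1}$ is $42$-optimal.

Finally, let $y^+$ minimize on $Y$ the quadratic Taylor polynomial at $y$, and put $s=\|y^+-y\|_y$. Optimality gives $\langle\nabla\phi(y),y^+-y\rangle\le-s^2$. By (4), $-42\le-s^2/2+s+1/2$, so $s\le11$. By (2) and (3), the gradient of the model at $y^+$ differs from $\nabla\phi(y^+)$ by at most $s/\sqrt2+1/6<10$. ∎

**Proposition 3** (refinement). *Let $b\le1$, and let $\phi$ be $\sigma$-strongly convex with minimizer $\hat y$ on $Y$. Suppose that $y\in Y$, $\|y-\hat y\|\le\rho\le1$, and $10L_p(6\rho)^{p+1}\le\sigma\rho^2/2$. Then one local step gives a point $y^+$ that is $\frac{\sigma\rho^2}2$-optimal and $\frac{\sigma\rho}2$-stationary on $Y$, with $\|y^+-y\|\le2\rho$.*

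*Proof.* Make the step on $Y'=Y\cap B(y,3\rho)$ with $\theta=\sigma\rho^2/2$. Since $\hat y\in Y'$, the point $y^+$ is $\theta$-optimal on $Y$, and so $\|y^+-\hat y\|\le\rho$. For every $y'\in Y$, the point $y^++\rho(y'-y^+)$ lies in $Y'$. Therefore $\rho\langle\nabla\phi(y^+),y^+-y'\rangle\le\theta$. ∎

### Level method on contracted boxes

The next scheme combines the gap reduction of level methods [15, 16] with contraction towards the current point [17]. The scale $k^{-3/2}$ is that of ball-oracle acceleration [18]. For our purposes the key feature is that both its subproblems and its output are stated in terms of certificates, so it can be nested.

Let $C$ be an $(a,b)$-box, and put $|z|^2=\|x\|^2/a^2+\|y\|^2/b^2$. The block $x$ may be absent.

> **Algorithm 1.** Input: a $D$-certificate $(z_0,l_0)$ for $\Phi$ on $C$, and a real number $k\ge1$.
>
> Set $\alpha=1/k$, $r=1/(2\sqrt k)$, $\lambda=\Phi(z_0)-D/2$ and $\bar z=v=z_0$. Repeat the following.
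>
> 1. Let $W=C\cap\big(B(v_x,ra)\times B(v_y,rb)\big)$. Request an $\frac{\alpha D}8$-certificate $(z',l')$ on $(1-\alpha)\bar z+\alpha W$.
> 2. *Descent.* If $\Phi(z')\le(1-\alpha)\Phi(\bar z)+\alpha(\lambda+D/8)$, set $\bar z=z'$. If now $\Phi(\bar z)\le\lambda+D/4$, return $(\bar z,l_0)$.
> 3. *Cut* (when the descent test fails). If $\min_Cl'\ge\lambda$, return $(z_0,l')$. Otherwise choose $t>0$ such that $v(t)=\arg\min_{w\in C}\{tl'(w)+\frac12|w-v|^2\}$ satisfies $l'(v(t))=\lambda$. Record $(t,l')$ and set $v=v(t)$.
> 4. Once $\lceil8k\rceil$ pairs $(t_i,l_i')$ have been recorded, return $\big(z_0,\sum t_il_i'/\sum t_i\big)$.

**Proposition 4.** *Algorithm 1 returns a $\frac34D$-certificate on $C$ after at most $12k$ requests. Each request is for a $\frac D{8k}$-certificate on a $(k^{-3/2}a,k^{-3/2}b)$-box contained in $C$.*

*Proof.* The size of the requested boxes follows from $2\alpha r=k^{-3/2}$.

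The quantity $\Phi(\bar z)-\lambda-D/8$ starts at $3D/8$, and each descent multiplies it by at most $1-\alpha$. The algorithm stops once it is at most $D/8$. So there are at most $\lceil k\ln3\rceil$ descents, and at most $\lceil k\ln3\rceil+\lceil8k\rceil\le12k$ requests. The pair returned in step 2 has gap at most $3D/4$.

If the descent test fails, then for all $w\in W$,
$$(1-\alpha)l'(\bar z)+\alpha l'(w)\ge\Phi(z')-\alpha D/8>(1-\alpha)\Phi(\bar z)+\alpha\lambda .$$
Since $l'(\bar z)\le\Phi(\bar z)$, we get $l'>\lambda$ on $W$.

The function $t\mapsto l'(v(t))$ is continuous, exceeds $\lambda$ at $t=0$, and is at most $\min_Cl'+1/t$. So the required $t$ exists. Moreover $v(t)\notin W$, which gives $|v(t)-v|>r$. The optimality of $v(t)$ now yields
$$2t\,(l'(w)-\lambda)\ge r^2+|w-v(t)|^2-|w-v|^2\qquad(w\in C).$$
Summing over $\lceil8k\rceil$ cuts gives $2\sum t_i(l_i'(w)-\lambda)\ge2-|w-z_0|^2\ge0$. Hence the pairs returned in steps 3 and 4 have gap at most $D/2$. ∎

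As a first application, we obtain the known single-block rate in the constrained form that we need.

**Proposition 5.** *A $\delta$-optimal point of $\phi$ on $Y$ can be found with $O(1+(L_pb^{p+1}/\delta)^\nu)$ local steps and gradient evaluations.*

*Proof.* One local step gives a certificate with $D_0=\max\{\delta,10L_pb^{p+1}\}$. For $D=(3/4)^iD_0>\delta$, run Algorithm 1 with $k=(8D_0/D)^\nu$. One local step answers each request, because $10L_p(k^{-3/2}b)^{p+1}=D/(8k)$. The costs $12k$ form a geometric progression. ∎

### Accumulative regularization

The following scheme turns small function gaps into stationarity. It is due to Lan, Ouyang and Zhang [19]; see [20] for higher orders.

Let $\operatorname{diam}C\le1$, $z_0\in C$ and $\Phi_0=\Phi$. For $j=1,\dots,J$, put
$$\Phi_j=\Phi_{j-1}+4^j\|\cdot-z_{j-1}\|^2,\qquad z_j=\text{a }16^{-j}\text{-optimal point of }\Phi_j\text{ on }C\cap B(z_{j-1},8^{1-j}).\tag{5}$$
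The quadratic $q_j=\Phi_j-\Phi$ has Hessian $\sigma_jI$, where $2\cdot4^j\le\sigma_j\le3\cdot4^j$. Let $z_j^*$ minimize $\Phi_j$ on $C$.

**Proposition 6.** *The point $z_J$ is $16^{-J}$-optimal for $\Phi_J$ on $C$. Moreover, $\|z_J-z_J^*\|\le8^{-J}$ and $\|\nabla q_J(z_J)\|\le19$.*

*Proof.* The distance bound holds for $j=0$. Suppose it holds for $j-1$. Adding $\Phi_j(z_j^*)\le\Phi_j(z_{j-1}^*)$ and $\Phi_{j-1}(z_{j-1}^*)\le\Phi_{j-1}(z_j^*)$ gives
$$\|z_j^*-z_{j-1}\|\le\|z_{j-1}^*-z_{j-1}\|\le8^{1-j}.$$
So $z_j$ is $16^{-j}$-optimal on all of $C$, and strong convexity gives $\|z_j-z_j^*\|\le8^{-j}$.

Finally, $\|z_J-z_{j-1}\|\le\frac878^{1-j}$. Hence $\|\nabla q_J(z_J)\|\le\sum_j2\cdot4^j\cdot\frac878^{1-j}<19$. ∎

### Fast gradient method with an inexact gradient

**Proposition 7** (cf. [21]). *Let $\Phi$ be convex and $B$-smooth, and let $\operatorname{diam}C\le r$. Then $k$ gradient evaluations at points of $C$, each with error at most $\xi$, give a point that is $\big(\frac{2Br^2}{(k+1)^2}+\xi r\big)$-optimal on $C$.*

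*Proof.* Define $\alpha_i\in(0,1]$ by $\alpha_0=1$ and $(1-\alpha_i)/\alpha_i^2=1/\alpha_{i-1}^2$, so that $\alpha_i\le2/(i+2)$. Start from $z_0=v_0\in C$. Let $g_i$ approximate the gradient at $(1-\alpha_i)z_i+\alpha_iv_i$, and set
$$v_{i+1}=\arg\min_{v\in C}\Big\{\langle g_i,v\rangle+\tfrac{B\alpha_i}2\|v-v_i\|^2\Big\},\qquad z_{i+1}=(1-\alpha_i)z_i+\alpha_iv_{i+1}.$$
Let $z^*$ be a minimizer on $C$, and put $e_i=\Phi(z_i)-\Phi(z^*)-\xi r$. Smoothness, convexity and the optimality of $v_{i+1}$ give
$$e_{i+1}\le(1-\alpha_i)e_i+\tfrac{B\alpha_i^2}2\big(\|v_i-z^*\|^2-\|v_{i+1}-z^*\|^2\big).$$
Divide by $\alpha_i^2$ and sum over $i<k$. ∎

## Results obtained

We study (1) under the following assumptions.

1. $F$ is jointly convex and differentiable on $\mathbb R^m\times\mathbb R^n$. The sets $Q_x,Q_y$ are closed and convex.
2. $F(\cdot,y)$ is $L$-smooth for every $y$.
3. $F(x,\cdot)$ has an $L_p$-Lipschitz $p$-th derivative for every $x$, where $p\ge2$ and $L_p>0$.
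4. There are a solution $z^*$ with value $F^*$ and constants $0<\mu_x\le L$, $\mu_y>0$ such that, on $Q=Q_x\times Q_y$,
$$F(x,y)-F^*\ge\max\Big\{\tfrac{\mu_x}2\|x-x^*\|^2,\ \tfrac{\mu_y}2\|y-y^*\|^2\Big\}.$$

Assumption 4 follows from the $(\mu_x,\mu_y)$-strong convexity used in [4]. Remarks 1 and 2 relate these assumptions to those of [1].

Up to and including Theorem 1, we use only Assumptions 1–3. For an $(a,b)$-box $C=X\times Y$ and an accuracy $\delta$, put
$$K_\delta=\sqrt{La^2/\delta},\qquad N_\delta=(L_pb^{p+1}/\delta)^\nu .$$
These numbers do not change when $x$, $y$ and $F$ are rescaled separately. We first treat the cases $K_\delta\le1$ and $N_\delta\le1$.

### Inner problem with a fixed outer variable

As in [4], we evaluate $\nabla_xF$ only after making $y$ nearly stationary.

**Proposition 8.** *If $K_\delta\le1$, a $\delta$-certificate on $C$ can be found with one $x$-call and $O(1+N_\delta)$ tensor calls and $y$-calls.*

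*Proof.* Rescale so that $b=1$ and $\delta=50$, and fix $x_0\in X$. Let $J\ge1$ be the least integer for which $\rho=8^{-J}$ satisfies $10L_p(6\rho)^{p+1}\le\rho^2$. Then $J=O(\log(2+N_\delta))$.

Apply (5) to $\Phi=F(x_0,\cdot)$ on $Y$, solving each stage by Proposition 5. Since $8^{p+1}/16\ge32$, stage $j$ costs $O(1+32^{-j\nu}N_\delta)$. The total is $O(1+N_\delta)$.

Now apply Proposition 3 to $\Phi_J$ at the last point. We have $\sigma_J\rho\le3/2$. So the output $y^+$ is $1$-stationary for $\Phi_J$, and $\|\nabla q_J(y^+)\|\le19+2\sigma_J\rho\le22$. Hence $y^+$ is $23$-stationary for $F(x_0,\cdot)$.

Let $l$ be the linearization of $F$ at $(x_0,y^+)$, and let $x^+$ minimize $l(\cdot,y^+)$ on $X$. Then
$$F(x^+,y^+)\le l(x^+,y^+)+La^2/2\le\min_Cl+23+25 .\qquad∎$$

### Inner problem with a frozen tensor

The next estimate allows a tensor to be reused after $x$ has moved.

**Proposition 9.** *Fix $y$ and a unit vector $u$, and put $A(x)=\nabla^2_{yy}F(x,y)[u]^2$. For all $x,x'$ and all $h>0$,*
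$$\Big|\sqrt{A(x)}-\sqrt{A(x')}\Big|\le c\Big(\frac{\sqrt L\,\|x-x'\|}h+\sqrt{L_ph^{p-1}}\Big).$$

*Proof.* By Lagrange interpolation, there are numbers $\zeta_0,\dots,\zeta_p$ with $\sum_i\zeta_i\pi(i)=\pi''(0)$ for every polynomial $\pi$ of degree at most $p$. Put
$$U(x)=h^{-2}\sum_{i=0}^p\zeta_iF(x,y+ihu).$$
By (2), $|U-A|\le\eta$ everywhere, where $\eta=O(L_ph^{p-1})$. By Assumption 2, $U$ is $O(L/h^2)$-smooth.

Convexity gives $A\ge0$, so $0\le A\le U+\eta\le A+2\eta$. By Proposition 1, $\sqrt{U+\eta}$ is $O(\sqrt L/h)$-Lipschitz. It exceeds $\sqrt A$ by an amount between $0$ and $\sqrt{2\eta}$. ∎

For the rest of this subsection assume $N_\delta\le1$, and use the normalization
$$a=b=\tfrac12,\qquad\delta=25.\tag{6}$$
Then $\operatorname{diam}C\le1$, $L_p=O(1)$ and $L=100K_\delta^2$. Put $\gamma=\max\{L,\gamma_0\}$, where $\gamma_0$ is a sufficiently large constant.

For $z=(x,w)\in\mathbb R^m\times\mathbb R^n$ and $y\in Y$, define
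$$\psi_z(y)=F(x,y)+\tfrac\gamma2\|y-w\|^2,\qquad G(z)=\min_Y\psi_z,\qquad E(z,y)=\psi_z(y)-G(z).$$
For fixed $y$, the function $z\mapsto\psi_z(y)$ is $\gamma$-smooth, with gradient
$$g(z,y)=\big(\nabla_xF(x,y),\ \gamma(w-y)\big).$$
The function $G$ is convex, and at each point one of these functions touches it from above. So $G$ is differentiable and $\gamma$-smooth. Proposition 1 applies to $E(\cdot,y)$ and gives
$$\|g(z,y)-\nabla G(z)\|^2\le2\gamma E(z,y),\qquad E(z',y)\le2E(z,y)+\gamma\|z-z'\|^2.\tag{7}$$

Let $\tau=c_1\gamma^{-1/(p+1)}$, where $c_1$ is chosen in the next proof, before $\gamma_0$. Call a polynomial $d$ of degree at most $p$ a *preconditioner on $C$* if
$$(1-\tau)\nabla^2d(y)\preceq\nabla^2_{yy}F(x,y)+\gamma I\preceq(1+\tau)\nabla^2d(y)\qquad\text{for all }(x,y)\in C.\tag{8}$$

**Proposition 10.**

1. *One tensor call gives a preconditioner on $C$. For $p=3$, one Hessian call suffices.*
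2. *Suppose we know a preconditioner and a point $\bar z=(\bar x,\bar y)\in C$ with $F(\bar z)-\min_YF(\bar x,\cdot)\le\gamma$. Then, for every $z\in C$, $O(1)$ $y$-calls give a point $y\in Y$ with $E(z,y)\le\gamma^{-6}$. One further $x$-call gives $\nabla G(z)$ with error at most $1/(32\gamma^2)$.*

*Proof.* 1. Fix $(x_0,y_0)\in C$. Let $\Omega$ be the Taylor polynomial of $F(x_0,\cdot)$ of degree $p$ at $y_0$, and put $d=\Omega+\frac\gamma2\|\cdot\|^2$.

For $(x,y)\in C$ and a unit vector $u$, let $A$ and $A_0$ be the values of $\nabla^2_{yy}F[u]^2$ at $(x,y)$ and $(x_0,y)$. Proposition 9 with $h=\gamma^{1/(p+1)}$ gives $|\sqrt A-\sqrt{A_0}|\le\eta$, where $\eta=O(\sqrt\gamma/h)$. Therefore
$$|A-A_0|\le2\eta\sqrt A+\eta^2=O(1/h)\,(A+\gamma).$$
Also $|\nabla^2\Omega(y)[u]^2-A_0|=O(1)$ by (2). Together these give (8) for suitable $c_1$ and $\gamma_0$.

For $p=3$, use the quadratic Taylor polynomial and evaluate $A_0$ at $(x_0,y_0)$ instead. By Proposition 1, applied as in (3), this changes $\sqrt{A_0}$ by only $O(1)$.

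2. Since $G(\bar z)\ge\min_YF(\bar x,\cdot)$, we have $E(\bar z,\bar y)\le\gamma$. By (7), $E(z,\bar y)\le3\gamma$.

Let $\beta(y,y')=d(y')-d(y)-\langle\nabla d(y),y'-y\rangle$. Starting from $\bar y$, make Bregman gradient steps [22]:
$$y^+=\arg\min_{y'\in Y}\big\{\langle\nabla\psi_z(y),y'\rangle+(1+\tau)\beta(y,y')\big\}.$$
Let $\hat y$ minimize $\psi_z$ on $Y$. The two sides of (8) give
$$\psi_z(y^+)\le\psi_z(y)+\langle\nabla\psi_z(y),\hat y-y\rangle+(1+\tau)\beta(y,\hat y)\le\psi_z(\hat y)+2\tau\beta(y,\hat y).$$

The polynomial $\pi(t)=\nabla^2d(y+t(\hat y-y))[\hat y-y]^2$ has degree at most $p-2$ and is nonnegative on $[0,1]$. All norms on the space of polynomials of this degree are equivalent, so
$$\beta(y,\hat y)=\int_0^1(1-t)\pi(t)\,dt\le c\int_0^1t\,\pi(t)\,dt=c\,\beta(\hat y,y).$$
Moreover, $(1-\tau)\beta(\hat y,y)\le E(z,y)$, by (8) and the optimality of $\hat y$. For large $\gamma_0$ we conclude that
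$$E(z,y^+)\le\frac{2c\tau}{1-\tau}E(z,y)\le\gamma^{-1/(2p+2)}E(z,y).$$
Thus $16(p+1)$ steps give $E\le3\gamma^{-7}\le\gamma^{-6}$. The gradient bound follows from (7). ∎

**Proposition 11.** *If $N_\delta\le1$, a $\delta$-certificate on $C$ can be found with $O(1)$ tensor calls and $O(1+K_\delta)$ $x$-calls and $y$-calls.*

*Proof.* Build a preconditioner. Obtain $\bar z$ by one local step for $F(x_0,\cdot)$ with $\theta=10\delta\le\gamma$.

*Stationarity for $G$.* Apply (5) to $\Phi=G$ on $C$ with $J=\lceil\log_4\gamma\rceil$, solving each stage by Propositions 7 and 10. Every $\Phi_j$ is $13\gamma$-smooth, and the gradient error is at most $16^{-J}/2$. So stage $j$ takes $O(1+2^{-j}\sqrt\gamma)$ iterations. The total is $O(\sqrt\gamma)=O(1+K_\delta)$.

Write $z_J=(x,w)$ and $t=4^{-J}$. The function $\Phi_J$ is $(4/t)$-smooth, and $z_J$ is $t^2$-optimal for it. Hence, for $z'\in C$,
$$-t^2\le\Phi_J(z_J+t(z'-z_J))-\Phi_J(z_J)\le t\langle\nabla\Phi_J(z_J),z'-z_J\rangle+2t .$$
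So $z_J$ is $3$-stationary for $\Phi_J$. By Proposition 6, it is $22$-stationary for $G$.

*Return to $F$.* Proposition 10 gives a point within distance $\rho=1/\gamma$ of the minimizer of $\psi_{z_J}$ on $Y$. For large $\gamma_0$, Proposition 3 applies with $\sigma=\gamma$. Its output $y^+$ is $\frac12$-stationary for $\psi_{z_J}$ and has $E(z_J,y^+)\le1/(2\gamma)$. By (7), $\|g(z_J,y^+)-\nabla G(z_J)\|\le1$.

For $z'=(x',y')\in C$ we have
$$\langle\nabla_yF(x,y^+),y^+-y'\rangle\le\tfrac12+\gamma\langle w-y^+,y^+-y'\rangle\le\tfrac12+\gamma\langle w-y^+,w-y'\rangle .$$
Consequently,
$$\langle\nabla F(x,y^+),(x,y^+)-z'\rangle\le\tfrac12+\langle g(z_J,y^+),z_J-z'\rangle\le\tfrac12+22+1<\delta.\qquad∎$$

### Outer problem

**Theorem 1** (convex case). *Under Assumptions 1–3, a $\delta$-certificate for $F$ on any $(a,b)$-box can be found with $O(1+K_\delta)$ $x$-calls, $O(1+N_\delta)$ tensor calls and $O(1+K_\delta+N_\delta)$ $y$-calls.*

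*Proof.* Propositions 8 and 11 cover the case $\min\{K_\delta,N_\delta\}\le1$. In general they give, within the stated budget, a certificate of accuracy
$$D_0=\max\big\{\delta,\ \min\{La^2,L_pb^{p+1}\}\big\}.$$

For each $D=(3/4)^iD_0>\delta$ we have $K_D,N_D\ge1$. Run Algorithm 1 with $k=3\min\{K_D,N_D\}$. Each request has parameters
$$K'=\Big(\frac{La^2k^{-3}}{D/(8k)}\Big)^{1/2}\le\frac{3K_D}k,\qquad N'=\Big(\frac{L_pb^{p+1}k^{-3(p+1)/2}}{D/(8k)}\Big)^\nu\le\frac{3N_D}k .$$
One of these is at most $1$, so Proposition 8 or 11 answers the request.

The at most $12k$ requests cost $O(K_D)$ $x$-calls, $O(N_D)$ tensor calls and $O(K_D+N_D)$ $y$-calls, including the function values used by Algorithm 1. Summing the geometric progressions in $i$ finishes the proof. ∎

We now state the main result.

**Theorem 2.** *Let Assumptions 1–4 hold. Let $z_0\in Q$ satisfy $\|x_0-x^*\|\le R_x$ and $\|y_0-y^*\|\le R_y$, and let $0<\varepsilon\le\Delta/2$. A deterministic method finds $z\in Q$ with $F(z)-F^*\le\varepsilon$ using*
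$$O\Big(\sqrt{\frac L{\mu_x}}\,\log\frac\Delta\varepsilon\Big)\tag{9}$$
*$x$-calls and*
$$O\Big(\sqrt{\frac L{\mu_x}}\,\log\frac\Delta\varepsilon+\Big(\frac{L_pR_y^{p-1}}{\mu_y}\Big)^{\frac2{3p+1}}\Big)\tag{10}$$
*$y$-calls and tensor calls together. The number of tensor calls is $O(T)$, where*
$$T=1+\Big(\frac{L_pR_y^{p-1}}{\mu_y}\Big)^{\frac2{3p+1}}+\log\Big(1+\frac{\mu_xR_x^2}{\mu_yR_y^2}\Big)\tag{11}$$
*depends on neither $L$ nor $\varepsilon$.*

*Proof.* Put $\delta_s=4^{-s}\Delta$, $a_s=\sqrt{32\delta_s/\mu_x}$ and $b_s=\sqrt{32\delta_s/\mu_y}$. Define the boxes
$$C_0=Q\cap\big(B(x_0,R_x)\times B(y_0,R_y)\big),\qquad C_s=C_{s-1}\cap\big(B(x_{s-1},a_s/2)\times B(y_{s-1},b_s/2)\big).$$
Phase $s\ge1$ finds a $\delta_s$-optimal point $z_s$ of $F$ on $C_s$. By induction and Assumption 4, $C_s$ contains both $z^*$ and $z_{s-1}$. So $\lceil\log_4(\Delta/\varepsilon)\rceil$ phases suffice.

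Let $t_s=\delta_s/(\mu_yR_y^2)$, and let $\bar s$ be the first $s\ge1$ with $L_pb_s^{p+1}\le\delta_s$. Since $L_pb_s^{p+1}/\delta_s=32^{(p+1)/2}\Lambda t_s^{(p-1)/2}$,
$$\bar s=O\big(1+\log(1+\Lambda)+\log t_0\big)=O(T).$$

*Phases $s\le\bar s$.* Apply Theorem 1, regarding $C_s$ as an $(a_s,\min\{b_s,2R_y\})$-box. Then
$$K_{\delta_s}=\sqrt{32\kappa},\qquad N_{\delta_s}=O\Big(\Lambda^\nu\min\{t_s^{-1},t_s^{(p-1)/2}\}^\nu\Big).$$
The sequence $t_s$ is geometric, so $\sum_sN_{\delta_s}=O(\Lambda^\nu)$. These phases therefore satisfy (9) and (10), and they use $O(\bar s+\Lambda^\nu)=O(T)$ tensor calls.

*Phases $s>\bar s$.* For $s\ge\bar s$, regard $C_s$ as an $(a_s,b_s)$-box. The normalization (6) replaces $F$ by
$$F_s(x,y)=\frac{25}{\delta_s}F(2a_sx,2b_sy).$$
Its smoothness constant in $x$ is $3200\kappa$, so $\gamma$ is the same in all these phases.

Compute one preconditioner $d_{\bar s}$ for phase $\bar s$. We have $F_{s+1}(z)=4F_s(z/2)$, and this transformation preserves Hessians at corresponding points. Since the boxes are nested, $d_{s+1}(y)=4d_s(y/2)$ satisfies (8) in the next phase. Thus no further tensor call is needed.

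In phase $s$, the point $z_{s-1}$ has normalized gap at most $100\le\gamma$, so it can serve as $\bar z$ in Proposition 10. By Propositions 7 and 10, $O(\sqrt\kappa)$ $x$-calls and $y$-calls give a $2$-optimal point $z=(x,w)$ of $G$ and a point $y$ with $E(z,y)\le1$. Since $G\le F_s$ on the normalized box,
$$F_s(x,y)\le\psi_z(y)\le\min G+3\le\min F_s+3,$$
where the minima are over that box. This is within the required accuracy $25$. ∎

The next theorem is the counterpart of the superfast result of [1].

**Theorem 3.** *In the setting of Theorem 2, let $p=3$, and let $F(x,\cdot)$ be $L_y$-smooth for every $x$. Then third derivatives are not needed. It suffices to make the number (9) of $x$-calls, $O(T)$ Hessian calls, and*
$$O\Big(\sqrt\kappa\,\log\frac\Delta\varepsilon+T\log\log\Big(16+\frac{L_y}{\mu_y}\Big)\Big)$$
*$y$-calls. The exponent in $T$ is $1/5$.*

*Proof.* Tensor calls occur only in preconditioners and in local steps. For preconditioners, use the Hessian version of Proposition 10. For the $O(T)$ local steps, use part 2 of Proposition 2.

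Each local step is applied to $F(x,\cdot)$ plus a quadratic with Hessian $\sigma I$, $\sigma\ge0$, so $B=L_y+\sigma$. We follow the ratio of the requested accuracy to the squared bound on the $y$-diameter.

- In each phase, the ratio is at least $\mu_y/32$.
- Theorem 1 and Proposition 5 each reduce it by a factor of at most $8$.
- In the normalized units of Propositions 8 and 11, the incoming ratio is a constant. The first local step of Proposition 11 increases it. Stage $j$ of Proposition 8 has ratio $4^j/256\ge\sigma_j/768$, and each refinement has ratio $\sigma/72$. Here $\sigma_j,\sigma\ge8$.

The nesting depth is bounded. Hence, in the original units, every local step has $\theta/b^2\ge c\max\{\mu_y,\sigma\}$. This gives $Bb^2/\theta=O(1+L_y/\mu_y)$. ∎

### Lower bounds

The first term of (10) is determined by the outer block, but it cannot be removed, even when $F$ is quadratic. We use the resisting-oracle technique with two known types of chain: an alternating quadratic chain, as in [23], and a high-order chain, as in [6, 10].

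**Theorem 4.** *Let $\kappa\ge2$, $\Delta_-=\min\{\mu_xR_x^2,\mu_yR_y^2\}$ and $0<\varepsilon<\Delta_-/4$. Suppose a deterministic method solves every problem of Theorem 2 with these parameters, in every dimension. Suppose it uses at most $n_x$ $x$-calls and at most $n_y$ $y$-calls and tensor calls together. Then*
$$2\min\{n_x,n_y\}+1\ge\frac{\sqrt\kappa}4\ln\frac{\Delta_-}{4\varepsilon},\qquad n_y\ge\lfloor c\Lambda^\nu\rfloor .$$
*In particular, for $\varepsilon\le c\Delta_-^2/\Delta$, both (9) and (10) are optimal up to factors depending only on $p$.*

*Proof.* Take $Q=\mathbb R^m\times\mathbb R^n$ with $m,n$ sufficiently large, and $z_0=0$. Both constructions use orthonormal vectors $u_1,\dots,u_M$, coordinates $s_i=\langle u_i,z\rangle$, and a constant $s_0$.

The adversary fixes a vector only when an answer depends on it, and chooses it orthogonal to all queries made so far. At the end, the remaining vectors are chosen orthogonal to all queries and to the output. All answers then agree with the final function.

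*First bound.* Rescale so that $\mu_x=\mu_y=1$. Place $u_i$ in the $x$-block for odd $i$ and in the $y$-block for even $i$. Let
$$F(z)=\frac\kappa2\|z\|^2-\frac{\kappa-1}2\sum_{i=0}^{M-1}s_is_{i+1}.$$
This quadratic is $1$-strongly convex, and $\nabla^2_{xx}F=\kappa I$, $\nabla^2_{yy}F=\kappa I$. So Assumptions 1–4 hold, and higher derivatives in $y$ reveal nothing.

Suppose $u_1,\dots,u_j$ are fixed. At a query point $s_i=0$ for $i>j$, so the value is determined. The only new vector in the gradient is $u_{j+1}$, and it appears only in its own block. Hence the number of vectors fixed during the run satisfies $j\le2\min\{n_x,n_y\}+1$.

Define $\omega>0$ by $\cosh\omega=\kappa/(\kappa-1)$; then $\omega\le2/\sqrt\kappa$. The minimizer is $z^*=\sum s_i^*u_i$, where
$$s_i^*=s_0\frac{\sinh((M+1-i)\omega)}{\sinh((M+1)\omega)}\le s_0e^{-i\omega},$$
with equality in the limit $M\to\infty$. Choose $s_0>0$ so that $s_0^2\sum_{i\ge1}e^{-2i\omega}=\Delta_-$. Then $\|z^*\|^2\le\Delta_-$, so the distance bounds hold. For large $M$, the gap at the output is at least
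$$\tfrac12\sum_{i>j}(s_i^*)^2\ge\tfrac14\Delta_-e^{-2j\omega}.$$
This proves the first bound.

*Second bound.* Fix an even convex function $\chi\in C^\infty(\mathbb R)$ that vanishes on $[-\frac12,\frac12]$, is affine on $[1,\infty)$, and has $\chi(1)=1$. We may assume $M=\lfloor c\Lambda^\nu\rfloor\ge1$. Place all $u_i$ in the $y$-block, put $h=R_yM^{-3/2}$ and $s_0=Mh$, and let
$$F(z)=\frac{\mu_x}2\|x\|^2+\frac{\mu_y}2\|y\|^2+\frac{\mu_yR_y^2}M\sum_{i=1}^M\chi\Big(\frac{s_{i-1}-s_i}h\Big).$$
The linear part of $y\mapsto(s_{i-1}-s_i)_i$ has norm at most $2$. Therefore
$$\|\nabla_y^{p+1}F\|=O\big(\mu_yR_y^2M^{-1}h^{-p-1}\big)=O\big(\mu_yR_y^{1-p}M^{1/\nu}\big),$$
which is at most $L_p$ for small $c$.

At $x=0$, $y=s_0\sum u_i$, the value of $F$ is $\mu_yR_y^2/2$. Hence $F^*\le\mu_yR_y^2/2$ and $\|y^*\|\le R_y$. On the other hand, Jensen's inequality gives $F\ge\mu_yR_y^2$ wherever $s_M=0$.

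If $u_1,\dots,u_j$ are fixed, all terms with $i\ge j+2$ vanish near the query point. So a call in $y$ fixes at most one new vector, and an $x$-call fixes none. If $n_y<M$, the output has $s_M=0$, and its gap is at least $\mu_yR_y^2/2>\varepsilon$. ∎

**Remark 1** (strong convexity in [1]). The main theorems of [1] list strong convexity in each block separately. Their proofs use strong convexity of $f(x)=\min_{y\in Q_y}F(x,y)$. This does not follow from the separate conditions, as $F=\|x-y\|^2$ shows. If the hypothesis is read jointly, as in [4], then Assumption 4 holds.

Suppose instead only that $f$ is $\mu_x$-strongly convex and each $F(x,\cdot)$ is $\mu_y$-strongly convex. Convexity and the optimality of $y^*$ give $f(x)\ge F^*+\langle\nabla_xF(z^*),x-x^*\rangle$. So the inner minimizer $y(x)$ satisfies
$$\tfrac{\mu_y}2\|y^*-y(x)\|^2\le F(x,y^*)-f(x)\le\tfrac L2\|x-x^*\|^2\le\kappa\,(f(x)-F^*).$$
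Also $\frac{\mu_y}2\|y-y(x)\|^2\le F(x,y)-f(x)$. By the triangle and Cauchy–Schwarz inequalities, Assumption 4 holds with $\mu_y/(1+\kappa)$ in place of $\mu_y$.

Under this weaker reading, (10) becomes $O(\sqrt\kappa\log\frac\Delta\varepsilon+(\kappa\Lambda)^\nu)$, and $T$ then depends on $\kappa$. The term $(\kappa\Lambda)^\nu$ still has smaller exponents in both $\kappa$ and $\Lambda$ than the bound $\tilde O(\sqrt\kappa\,\Lambda^{1/(p+1)})$ of [1].

**Remark 2** (assumptions only on $Q$). Propositions 9–11 use Assumptions 1–3 outside $Q$. The bounds (9) and (10) remain true if these assumptions hold only on $Q$.

To see this, take $D_0=\max\{\delta,La^2\}$ and $k=3K_D$ in the proof of Theorem 1. Proposition 8 then answers every request, at a total cost of $O(1+K_\delta)$ $x$-calls and $O(1+K_\delta+N_\delta)$ other calls. Use this version in every phase. All queries lie in $Q$, and minorants are needed only on $Q$. Part 1 of Proposition 2 uses only the first-order condition at a minimizer of the model, so it remains valid. This version does not give (11).

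**Remark 3** (comparison with first-order methods). The optimal first-order method [4] has the same order of $x$-calls as (9). Its number of $y$-calls contains the term $\sqrt{L_y/\mu_y}\,\log\frac1\varepsilon$. In (10) this term is replaced by $\Lambda^\nu$, which does not depend on $\varepsilon$ and is finite even when no $L_y$ exists. So if $L_y/\mu_y\gg\kappa$, the bound (10) is smaller for all sufficiently small $\varepsilon$, whatever the value of $L_p$.

## Conclusion

For min-min problems with a gradient block and a tensor block, the complexities of the two blocks add. The resulting numbers of calls in $x$ and in $y$ are simultaneously optimal for deterministic methods, in high dimension and for small $\varepsilon$. Under Assumptions 1–4, the number of higher-derivative evaluations grows neither with the outer smoothness constant nor with the required accuracy.

Several questions remain open here. We do not claim that (11) is optimal on its own, since Hessians can be traded for gradients even with a single block [13]. The full trade-off between the three kinds of calls is not determined. We have not optimized the constants or estimated the arithmetic cost of the auxiliary problems. It would also be useful to remove the doubly logarithmic factor in Theorem 3 and to avoid knowledge of the problem parameters.

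## References

1. P. Ostroukhov. Tensor methods inside mixed oracle for min-min problems. *Computer Research and Modeling* 14(2), 2022. arXiv:2202.10132.
2. E. Gladin, M. Alkousa, A. Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584.
3. E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434.
4. D. Kovalev, A. Gasnikov, G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. *UAI*, 2025. arXiv:2212.14439.
5. Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* 186, 2021.
6. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178, 2019.
7. D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.
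8. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.
9. Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.* 191, 2021.
10. Yu. Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554.
11. D. Kamzolov, A. Gasnikov, P. Dvurechensky. On the optimal combination of tensor optimization methods. arXiv:2002.01004.
12. N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.
13. X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.
14. G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 1963.
15. C. Lemaréchal, A. Nemirovskii, Yu. Nesterov. New variants of bundle methods. *Math. Program.* 69, 1995.
16. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.
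17. N. Doikov, Yu. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.* 30, 2020.
18. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
19. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
20. Y. Ji, G. Lan. High-order accumulative regularization for gradient minimization in convex programming. arXiv:2511.03723.
21. A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optim.* 19, 2008.
22. H. Lu, R. Freund, Yu. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28, 2018.
23. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
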